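# Regret in Zero-Sum Games with Heterogeneous Variances, and the Price of Not Knowing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly plays a finite zero-sum game with known rules and perfect recall against an arbitrary opponent. Each play reveals the leaf reached and a noisy reward with unknown mean in $[0,1]$. Let $V$ be the sum of the leaf variances. For known variances (sub-Gaussian parameters), we bound the regret against the value of the game by $21\sqrt{TV}$ plus a term for first visits, whatever the depth. For Gaussian rewards with unknown variances and at most $h$ learner moves per play, we obtain the leading term $O\big(\sqrt{TV\min\{h\log\log T,\log T\}}\big)$. For large $T$, we prove that this extra factor is necessary in the worst case over games whenever $h\le(\log T)^{1-\delta}$ or $h\ge(\log T)^{1+\delta}$, for fixed $\delta>0$. Between these ranges our bounds differ by $O(\sqrt{\log\log T})$.

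## 1 Introduction

A stochastic bandit is a game with a single move: the learner picks an arm and is paid a noisy reward. In a general zero-sum game, the reward comes at the end of a sequence of moves by the learner, an opponent and chance. The leaves of the game tree take the place of the arms, and the value of the game takes the place of the best mean.

Different leaves can carry very different amounts of noise. An advertiser may choose a campaign, see a competitor's response, and then adjust its bid. Some of the resulting market positions pay almost deterministically, while others are erratic. A good guarantee should charge each position according to its own variance.

For bandits, *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances* [TRB] puts forward the rate $\sqrt{TV}$, with $V=\sum_i\sigma_i^2$, when variances are known. For unknown variances it has an additional logarithmic factor. It closes by asking for either a lower bound that explains this factor or an algorithm that removes it. The underlying question is what knowledge of the variances is worth. We show that the answer depends on who controls which arms can be reached.

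**Our Contribution.** We study finite zero-sum games with known rules, perfect recall, observed leaves and means in $[0,1]$. Chance moves and hidden moves are allowed. The table gives the leading term of the regret for large $T$, in the worst case over games where the learner moves at most $h$ times. The last three rows assume Gaussian rewards, and $\delta>0$ is fixed.

| Setting | Regret |
|---|---|
| Known variances, any $h$ | $\Theta(\sqrt{TV})$ |
| Unknown variances, eight advance samples per leaf | $O(\sqrt{TV})$ |
| Unknown variances, $h\le(\log T)^{1-\delta}$ | $\Theta(\sqrt{TV\,h\log\log T})$ |
| Unknown variances, $h\ge(\log T)^{1+\delta}$ | $\Theta(\sqrt{TV\log T})$ |

The upper bounds come from one algorithm. It lets an imagined opponent decide which confidence intervals to widen, and so avoids a union bound over the leaves.

In a bandit the learner can collect the advance samples itself, so the logarithm of [TRB] can be removed there. Against an opponent it cannot be removed, even if each variance is disclosed exactly at the first visit to its leaf.

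**Related Works.** Our analysis descends from MOSS (Audibert & Bubeck, 2009) and its anytime and unbalanced versions (Degenne & Perchet, 2016; Lattimore, 2015). The upper-bound proof in [TRB] leaves a term $\sigma_{i^\star}\sqrt{KT}$. This is not $O(\sqrt{TV})$ when the best arm is unusually noisy, so we do not rely on that result. For adversarial bandits, Bubeck et al. (2018) bound regret by the total quadratic variation, with a factor $\sqrt{\log K}$.

Playing an equilibrium of an optimistic payoff matrix is due to O'Donoghue et al. (2021), and Ito et al. (2026) study a pure-strategy version. Their worst-case bounds use a common noise level and contain logarithms. In tree search with a simulator, Teraoka et al. (2014) and Kaufmann & Koolen (2017) take a union bound over the leaves, which the latter suggest may be an artifact.

For extensive-form games, Fiegel et al. (2023) and [UT] obtain regret that is minimax optimal up to logarithms. They use weaker feedback and a stronger benchmark than ours. Their bounds depend on the reward range and the number of learner actions, so they do not shrink with the noise and are not comparable with ours in general.

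We borrow balanced strategies from Farina et al. (2020), Bai et al. (2022) and Fiegel et al. (2023). Lemma 7(a) is a weighted form of their balancing property. Polynomial exploration bonuses appear in Shah et al. (2020) and Simchi-Levi et al. (2022). Our lower bound uses the principle that passing many noisy tests costs a logarithm (Feige et al., 1994), and one construction resembles search in random trees (Karp & Pearl, 1983).

## 2 Preliminary

Fix a finite two-player zero-sum extensive-form game with perfect recall and leaf set $\mathcal L$. The learner knows the tree, the information sets and the chance probabilities. It moves at most $h\ge1$ times on any path.

For a learner strategy, let $x_\ell$ be the product of its action probabilities on the path to $\ell$. For an opponent strategy, let $y_\ell$ be the corresponding product, including the chance probabilities. These vectors form polytopes $\mathcal X,\mathcal Y\subset[0,1]^{\mathcal L}$. Leaf $\ell$ is reached with probability $x_\ell y_\ell$, so $\sum_\ell x_\ell y_\ell=1$. By the minimax theorem, every payoff vector $U$ has an equilibrium and a value
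$$\operatorname{val}(U)=\max_{x\in\mathcal X}\min_{y\in\mathcal Y}\sum_\ell x_\ell y_\ell U_\ell .$$

Leaf $\ell$ produces i.i.d. rewards with mean $\mu_\ell\in[0,1]$, independently of the other leaves. In the known-variance setting the rewards are $\sigma_\ell$-sub-Gaussian with $\sigma_\ell$ known. In the unknown-variance setting they are $N(\mu_\ell,\sigma_\ell^2)$. We allow $\sigma_\ell=0$.

In round $t$ the learner picks $x_t$. The opponent picks $y_t$ knowing the instance, the history and $x_t$. The learner then observes the resulting leaf $\ell_t$ and a fresh reward from it. With $\mu^\star=\operatorname{val}(\mu)$, define
$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\mu^\star-\mu_{\ell_t}),\qquad V=\sum_\ell\sigma_\ell^2,\qquad B=\sum_\ell(1-\mu_\ell).$$
For a game with one learner move and no other moves, $\mathcal R_T$ is the usual bandit regret. The term $B\le|\mathcal L|$ pays for visiting each leaf once. A term of this order is needed even in noiseless bandits.

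**Balanced weights.** Give the leaves masses $m_\ell\ge0$. Let $m(I)$ be the mass of the leaves whose path meets the learner's information set $I$, and let $m(I,a)$ be the mass of those whose path takes action $a$ there. If $m_\ell>0$ and the learner's moves toward $\ell$ are $(I_1,a_1),\dots,(I_g,a_g)$, put
$$w_\ell(m)=\prod_{j=1}^g\frac{m(I_j,a_j)}{m(I_j)}.\tag{1}$$
Put $w_\ell(m)=0$ if $m_\ell=0$.

## 3 Main Results

### 3.1 Minimax Regret with Known Variances

In a bandit, only the best arm needs an optimistic index. An optimal strategy in a game may depend on many leaves, and underestimating any one of them can make the strategy look bad. The learner cannot force a correction, since the opponent may never go to that leaf again.

We therefore give each leaf a *clock* $F_\ell$ that controls its bonus. If the leaf has $n_\ell$ samples with mean $\hat\mu_\ell$, its index is
$$U_\ell=\begin{cases}1,&n_\ell=0,\\[2pt] \hat\mu_\ell+2s_\ell\left(F_\ell^{1/4}n_\ell^{-3/4}+\sqrt{\lambda/n_\ell}\right),&n_\ell\ge1,\end{cases}\tag{2}$$
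where $s_\ell$ is a noise scale and $\lambda\ge0$ is a parameter. The clocks are driven by a *shadow opponent*, who plays optimally against the indices.

---

**Algorithm 1** Shadow-UCB (known $\sigma_\ell^2$)

1. Set $\lambda=0$, $s_\ell=\sigma_\ell$ and $F_\ell=1$. Let $w$ be given by (1) with masses $s_\ell^2$.
2. For $t=1,2,\dots$:
   - Compute the indices $U_t$ by (2) and an equilibrium $(x_t,\tilde y_t)$ for the payoffs $U_t$.
   - Set $F_\ell\leftarrow F_\ell+w_\ell\,\tilde y_{t,\ell}$ for every leaf.
   - Play $x_t$ and record the reward at $\ell_t$.

---

**Theorem 1 (Known variances).** *For every game of Section 2 with known sub-Gaussian parameters, every opponent and every $T$, Algorithm 1 satisfies*
$$\mathcal R_T\le21\sqrt{TV}+B.$$

The algorithm does not need to know $T$. Each round solves one game with known payoffs.

**Proof sketch.** Let $x^\star$ be optimal for $\mu$. The optimistic value falls short of $\mu^\star$ by at most
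$$\sum_\ell x^\star_\ell\,\tilde y_{t,\ell}\,(\mu_\ell-U_{t,\ell})_+ .$$
Thus an underestimated leaf matters only when the shadow opponent aims at it, and then its clock advances. A deficit of size $z$ disappears for good once the clock passes a random level with mean $O(\sigma_\ell^2/z^2)$. The total shortfall is therefore of order at most
$$\varepsilon T+\varepsilon^{-1}\sum_\ell x^\star_\ell\sigma_\ell^2/w_\ell$$
for any $\varepsilon>0$. Balance makes the last sum at most $V$. Balance also makes all clocks together advance by at most one per round, so the bonuses cost $O(\sqrt{TV})$. Appendix B gives the proof.

### 3.2 Minimax Regret when the Variances are Unknown

The weights (1) depend on the variances of leaves that the opponent may not yet have exposed. We compute each weight from the leaves known so far, freeze it, and compensate for the imbalance through $\lambda$. Define
$$\Lambda=\min\{h\log\log T,\ \log T\},\qquad Z=1+\log(2T^4),\qquad\kappa=\min\{Z^{2h+1},T\}.$$

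---

**Algorithm 2** Shadow-UCB (Gaussian rewards, unknown $\sigma_\ell^2$)

1. Set $\lambda=\log\kappa$, $n_0=1+\lceil160\log T\rceil$, $F_\ell=1$ and $m_\ell=w_\ell=0$.
2. Run the loop of Algorithm 1. Leave the first $n_0$ samples of each leaf out of $n_\ell$ and $\hat\mu_\ell$.
3. When leaf $\ell$ receives its $n_0$-th sample, *activate* it:
   - Let $s_\ell^2$ be twice the unbiased sample variance, and set $m_\ell=\min\{s_\ell^2,T\}+T^{-2}$.
   - Set $w_\ell=1/T$ if $\kappa=T$. Otherwise set $w_\ell=Z^{-h}w_\ell(m)$, using the current masses.
   - Never change $s_\ell$, $m_\ell$ or $w_\ell$ again.

---

**Theorem 2 (Unknown variances).** *For every game of Section 2 with Gaussian rewards, every opponent and every known horizon $T\ge16$, Algorithm 2 satisfies*
$$\mathcal R_T\le C\sqrt{TV\Lambda}+C(1+B\log T)$$
*for a universal constant $C$.*

**Proof sketch.** Freezing the weights loses a factor $Z$ at each of at most $2h+1$ branchings on a path. The term $\sqrt{\lambda/n}$ reduces expected deficits by $e^{-\lambda}$, which cancels this loss at a cost of $O(\sqrt{TV\lambda})$. Appendix C gives the proof.

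Rough variance estimates are enough to remove $\Lambda$, provided they arrive before play begins.

**Proposition 3 (Advance samples).** *Suppose rewards are Gaussian and the learner first receives eight independent samples from every leaf. Run Algorithm 1 with $s_\ell^2$ equal to their unbiased sample variance, making no other use of them. Then $\mathcal R_T\le52\sqrt{TV}+B$.*

In a bandit, collecting these samples adds at most $8B$ to the regret.

## 4 Lower Bounds

The rate in Theorem 1 is already necessary for bandits. The following is the lower bound of [TRB] with explicit conditions.

**Proposition 4.** *For any Gaussian bandit variance profile with at least two arms, any $T\ge V$ and any policy, some means in $[0,1]$ give $\mathcal R_T\ge\sqrt{TV}/38$.*

Our main lower bound shows that the factor $\Lambda$ is necessary.

**Theorem 5 (The price of unknown variances).** *For every $\delta\in(0,1)$ there are $c_\delta>0$ and $T_\delta$ with the following property. For all $T\ge T_\delta$ and $h\ge1$ there is a perfect-information game without chance moves, in which the learner moves at most $h$ times, such that every policy not given the variances has a Gaussian instance with $B\le1\le V$ and an opponent for which*
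$$\mathcal R_T\ge\begin{cases}c_\delta\sqrt{TV\Lambda},&\text{if }h\le(\log T)^{1-\delta}\text{ or }h\ge(\log T)^{1+\delta},\\[2pt] c_\delta\sqrt{TV\Lambda/\log\log T},&\text{otherwise.}\end{cases}$$
*This holds even if the policy knows $\mu^\star$ and is told each variance at the first visit to its leaf.*

We describe the construction here and complete the proof in Appendix D.

Fix $\varepsilon\in(0,1]$. A *test* consists of a game, a good prior and a bad prior on its instances, an opponent strategy, and a rule for declaring the test *passed*. Passes, including those of sub-tests, are announced to the learner, which can only help it. Tests are built by three rules.

- **$\mathrm{Leaf}(u)$**, for $u\ge1$, is one leaf of variance $u$. Its mean is $1$ if good and $1-\varepsilon$ if bad. A good leaf is passed when the likelihood ratio of its samples, good against bad, first reaches $2$. A bad leaf is never passed.
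- **$\mathrm{Choice}_b(\mathsf A)$** lets the learner choose among $b$ copies of $\mathsf A$. Under the bad prior, all copies are drawn independently from their bad prior. Under the good prior, one uniformly chosen copy is drawn from its good prior instead. The test is passed when some copy is passed. For $b=1$ we omit the move.
- **$\mathrm{Chain}_p(\mathsf A_1,\mathsf A_2)$** lets the opponent choose between two tests. The opponent plays $\mathsf A_1$ until it is passed and then plays $\mathsf A_2$. The chain is passed when $\mathsf A_2$ is. Under the good prior both parts are good. Under the bad prior, with probability $p$ the first part is good and the second is bad. Otherwise the first is bad and the second is *blank*, with all means $1$ and all variances $0$. Given these types, the two parts are independent.

By induction, a good test has value $1$ and a bad test is never passed. Until a test is passed, play enters neither a passed sub-test nor a blank one. In particular, every leaf visited has the variance prescribed by the construction, so disclosing it reveals nothing.

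Assign each test a weight $W$ and an entropy $H$:

- $\mathrm{Leaf}(u)$ has $W=u$ and $H=-\log4$.
- $\mathrm{Choice}_b$ multiplies $W$ by $b$ and preserves $H$.
- For a chain, with $\operatorname{ent}$ the binary entropy,
$$W=(1-p)W_1+pW_2,\qquad H=\eta H_1+(1-\eta)H_2+\operatorname{ent}(\eta),\qquad\eta=\frac{(1-p)W_1}{W}.\tag{3}$$

In a *session*, a randomized learner plays a bounded number of rounds and may quit at any time. The session also ends if the test is passed.

**Lemma 6 (Cost of passing a test).** *Let $\gamma>0$. If a learner passes with probability at least $e^{-\gamma}$ under the good prior, then*
$$\varepsilon^2\,\mathbb E_{\rm bad}[\text{length of the session}]\ge e^{-\gamma}W\left(H+\log\frac1\gamma\right).$$

A chain of $k$ equally weighted tests adds about $\log k$ to $H$, because the learner must divide its failure probability among them. We nest such chains while keeping $W$ comparable to the expected total variance.

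The weights can be equalized in two ways. Geometrically increasing variances need only one learner move per chain, but limit $k$ to at most order $\log T$. This gives $h\log\log T$. Branching uses about $k$ moves per chain but far less variance, and gives $\log T$.

## 5 Conclusion

With known variances, the bandit rate $\sqrt{TV}$ holds in every game of Section 2, up to the cost of first visits. With unknown Gaussian variances, an opponent can impose an unbounded extra factor by controlling which leaves are exposed. We determined its worst-case order for every $h$ outside the window $(\log T)^{1-\delta}<h<(\log T)^{1+\delta}$. Inside the window a gap of $O(\sqrt{\log\log T})$ remains. Our lower bounds concern the worst game, and finding the rate for each individual game is open.

## A Key Lemmas

Perfect recall gives two kinds of partition of sets of leaves.

- A *decision partition* splits the leaves below $I$ according to the action taken at $I$.
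- An *observation partition* splits the leaves below $(I,a)$, or all of $\mathcal L$, according to the learner's next information set. A leaf with no further learner move forms its own block.

In the notation of (1), define
$$q_\ell(m)=\frac{m(I_1)}{m(\mathcal L)}\cdot\frac{m(I_2)}{m(I_1,a_1)}\cdots\frac{m_\ell}{m(I_g,a_g)},$$
with $q_\ell(m)=m_\ell/m(\mathcal L)$ if $g=0$. Telescoping gives
$$\frac{m_\ell}{w_\ell(m)}=m(\mathcal L)\,q_\ell(m).\tag{4}$$

**Lemma 7 (Balance).** *Let $x\in\mathcal X$ and $y\in\mathcal Y$, and let all sums run over leaves of positive mass.*

*(a) We have $\sum_\ell w_\ell(m)y_\ell\le1$ and $\sum_\ell x_\ell m_\ell/w_\ell(m)\le m(\mathcal L)$.*

*(b) Suppose leaves receive their masses one at a time, each at least $m_{\min}>0$ and with total at most $m_{\max}$. Let $\bar w_\ell$ be (1) evaluated just after $\ell$ arrives, and let $Z=1+\log(m_{\max}/m_{\min})$. Then, with $m$ the final masses,*
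$$\sum_\ell\bar w_\ell y_\ell\le Z^h,\qquad\sum_\ell x_\ell m_\ell/\bar w_\ell\le Z^{h+1}m(\mathcal L).$$

**Proof.** We prove (b). The same argument with fixed masses and $Z=1$ proves (a).

Let $m^\ell$ denote the masses just after $\ell$ arrives. For a block $P$ in one of our partitions of a set $A$, let $\theta(P)$ be the largest value that $m(P)/m(A)$ takes over time, with $0/0=0$. Masses only increase, so $\theta(P)\le\sum_{\ell\in P}m_\ell/m^\ell(A)$. Hence
$$\sum_P\theta(P)\le\sum_{\ell\in A}\frac{m_\ell}{m^\ell(A)}\le Z.$$
For the last step, the first arrival contributes $1$, and each later one contributes at most the increase it causes in $\log m(A)$.

On each decision partition, extend $\theta/Z$ to a probability distribution. This defines a strategy $x^\circ$ with $\bar w_\ell\le Z^hx^\circ_\ell$. Since $\sum_\ell x^\circ_\ell y_\ell=1$, the first inequality follows.

Now walk down the partitions from $\mathcal L$. At decision partitions, follow the strategy $x$. At observation partitions, choose block $P$ with probability $\theta(P)/Z$ and stop with the remaining probability. The walk ends at $\ell$ with probability at least $x_\ell q_\ell(m^\ell)/Z^{h+1}$. Thus $\sum_\ell x_\ell q_\ell(m^\ell)\le Z^{h+1}$, and (4) gives the second inequality. ∎

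**Lemma 8 (Clock threshold).** *Let $\xi_n$ be the partial sums of independent centered $\sigma$-sub-Gaussian variables. For $\sigma,s,z>0$ and $\lambda\ge0$, put*
$$\Phi(z)=\sup_{n\ge1}\frac{(\xi_n-nz-2s\sqrt{\lambda n})_+^4}{16s^4n}.$$
*Then $\mathbb E\Phi(z)\le16\,\sigma^6s^{-4}e^{-\lambda s^2/\sigma^2}/z^2$.*

**Proof.** For $j\ge0$ let
$$G_j=\Big(\max_{n\le2^{j+1}}\xi_n-2^jz-2s\sqrt{\lambda2^j}\Big)_+ .$$
Splitting $n$ into dyadic blocks gives $\Phi(z)\le\sum_jG_j^4/(16s^42^j)$. The maximal inequality $\mathbb P(\max_{n\le N}\xi_n\ge a)\le e^{-a^2/(2N\sigma^2)}$ gives, for $u>0$,
$$\mathbb P(G_j>u)\le e^{-2^jz^2/(4\sigma^2)}\,e^{-\lambda s^2/\sigma^2}\,e^{-u^2/(2^{j+2}\sigma^2)}.$$
Since $\int_0^\infty4u^3e^{-u^2/c}\,du=2c^2$, we obtain
$$\mathbb E\Phi(z)\le\frac{2\sigma^4}{s^4}e^{-\lambda s^2/\sigma^2}\sum_{j\ge0}2^je^{-2^jz^2/(4\sigma^2)}.$$
The sum is at most $2\int_0^\infty e^{-uz^2/(4\sigma^2)}\,du=8\sigma^2/z^2$. ∎

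The next lemma covers both algorithms. In Algorithm 1 we have $n_0=0$, and all leaves are active from the start.

**Lemma 9 (Regret decomposition).** *Run the Shadow-UCB loop with $n_0\ge0$ samples set aside per leaf. Suppose $s_\ell\ge0$ and $w_\ell\in[0,1]$ are fixed at activation from the data then available, and are positive whenever $\sigma_\ell>0$. Suppose also that always $\sum_{\ell\text{ active}}w_\ell y_\ell\le1$ for all $y\in\mathcal Y$. Let $x^\star$ be optimal for $\mu$ and, summing over leaves activated by time $T$, put*
$$S=\sum_\ell s_\ell^2,\qquad Q=\sum_{\ell:\,\sigma_\ell>0}\frac{x^\star_\ell}{w_\ell}\,\frac{\sigma_\ell^6}{s_\ell^4}\,e^{-\lambda s_\ell^2/\sigma_\ell^2}.$$
*Then*
$$\mathcal R_T\le8\sqrt{T\,\mathbb EQ}+(10+4\sqrt\lambda)\sqrt{T\,\mathbb ES}+3\sqrt{TV}+(n_0+1)B.$$

**Proof.** Draw an infinite reward sequence for each leaf in advance, hidden from both players. Let $\hat\mu_{\ell,n}$ be the mean of the first $n$ rewards after the $n_0$ that are set aside.

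**Step 1: Comparison with the optimistic game.** Optimality of $x^\star$ and the equilibrium property give
$$\mu^\star\le\sum_\ell x^\star_\ell\tilde y_{t,\ell}\mu_\ell,\qquad \sum_\ell x^\star_\ell\tilde y_{t,\ell}U_{t,\ell}\le\operatorname{val}(U_t)\le\sum_\ell x_{t,\ell}y_{t,\ell}U_{t,\ell}.$$
The last sum is the conditional mean of $U_{t,\ell_t}$. Therefore
$$\mathcal R_T\le\mathbb E\sum_{t,\ell}x^\star_\ell\tilde y_{t,\ell}(\mu_\ell-U_{t,\ell})+\mathbb E\sum_t(U_{t,\ell_t}-\mu_{\ell_t}).\tag{5}$$

**Step 2: Optimism deficit.** An index can be below its mean only if the leaf is active, $n_\ell\ge1$ and $\sigma_\ell>0$. For such a leaf, define $\Phi_\ell$ as in Lemma 8 with $\xi_n=n(\mu_\ell-\hat\mu_{\ell,n})$ and $s=s_\ell$. Write $F_{t,\ell}$ for the clock at the start of round $t$. By (2), $U_{t,\ell}<\mu_\ell-z$ implies $F_{t,\ell}<\Phi_\ell(z)$.

Let $\tau$ be the last round in which $U_{t,\ell}<\mu_\ell-z$, if there is one. The clock starts at $1$ and has increments at most $1$, so
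$$w_\ell\sum_t\tilde y_{t,\ell}\mathbf 1\{U_{t,\ell}<\mu_\ell-z\}\le F_{\tau+1,\ell}-1\le F_{\tau,\ell}\le\Phi_\ell(z).$$
Integrating over $z>\varepsilon$ gives
$$\sum_t\tilde y_{t,\ell}(\mu_\ell-U_{t,\ell}-\varepsilon)_+\le\frac1{w_\ell}\int_\varepsilon^\infty\Phi_\ell(z)\,dz.$$
The rewards that define $\Phi_\ell$ are independent of the activation event, $s_\ell$ and $w_\ell$. Apply Lemma 8 conditionally on these, and use $\sum_\ell x_\ell^\star\tilde y_{t,\ell}=1$. The first term of (5) is then at most $\varepsilon T+16\,\mathbb EQ/\varepsilon$. Optimizing $\varepsilon$ gives $8\sqrt{T\,\mathbb EQ}$.

**Step 3: Initial visits and estimation error.** Visits with $n_\ell=0$ contribute at most $(n_0+1)B$ to the second term of (5). In the other visits, each pair $(\ell,n)$ occurs at most once. For any $\varepsilon>0$, their estimation errors contribute at most
$$\varepsilon T+\sum_{\ell}\sum_{n\ge1}\mathbb E(\hat\mu_{\ell,n}-\mu_\ell-\varepsilon)_+\le\varepsilon T+\sum_\ell\int_\varepsilon^\infty\frac{2\sigma_\ell^2}{z^2}\,dz=\varepsilon T+\frac{2V}\varepsilon .$$
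Optimizing $\varepsilon$ gives at most $3\sqrt{TV}$.

**Step 4: Bonuses.** Let $N_\ell$ count the visits with $n_\ell\ge1$, and let $F_\ell$ be the final clock. At most $T$ leaves have $N_\ell\ge1$, and the clocks together advance by at most one per round. Over these leaves, $\sum N_\ell\le T$ and $\sum F_\ell\le2T$. By Hölder's inequality, the bonuses sum to at most
$$\sum_\ell2s_\ell\left(4F_\ell^{1/4}N_\ell^{1/4}+2\sqrt{\lambda N_\ell}\right)\le(8\cdot2^{1/4}+4\sqrt\lambda)\sqrt{TS}.$$
Jensen's inequality and $8\cdot2^{1/4}<10$ complete the proof. ∎

## B Proofs of Theorem 1 and Proposition 3

**Proof of Theorem 1.** Lemma 7(a) verifies the hypothesis of Lemma 9. It also gives $Q=\sum_\ell x^\star_\ell\sigma_\ell^2/w_\ell\le V$. Since $S=V$ and $\lambda=n_0=0$, the bound follows. ∎

**Proof of Proposition 3.** Lemma 9 applies again, now with $\mathbb ES=V$ and
$$Q=\sum_{\ell:\,\sigma_\ell>0}x^\star_\ell\Big(\frac{\sigma_\ell}{s_\ell}\Big)^6\frac{s_\ell^2}{w_\ell}.$$
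Fix all scales except $s_\ell$. By (4), $s_\ell^2/w_\ell=Sq_\ell$. This is nondecreasing in $s_\ell$, because each factor of $q_\ell$ has the form $(a+s_\ell^2)/(b+s_\ell^2)$ with $0\le a\le b$. The factor $(\sigma_\ell/s_\ell)^6$ is decreasing.

By Chebyshev's association inequality, the mean of the product is at most the product of the means. Since $7s_\ell^2/\sigma_\ell^2\sim\chi_7^2$, we have $\mathbb E(\sigma_\ell/s_\ell)^6=7^3/15<23$. Lemma 7(a) now gives $\mathbb EQ\le23\,\mathbb ES=23V$. Finally, $8\sqrt{23}+13<52$. ∎

## C Proof of Theorem 2

If $V>T$, then $\mathcal R_T\le T\le\sqrt{TV}$. So assume $V\le T$.

**Step 1: The weights.** At most $T$ leaves are activated. Each has mass at least $T^{-2}$, and their total mass $M$ is at most $2T^2$. We claim that, over active leaves,
$$\sum_\ell w_\ell y_\ell\le1,\qquad\sum_\ell\frac{x^\star_\ell m_\ell}{w_\ell}\le\kappa M,\qquad\frac1{w_\ell}\le2T^5.\tag{6}$$
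If $\kappa=T$, all three are immediate. Otherwise the first two follow from Lemma 7(b). The third follows from $Z^h\le T$ and $\bar w_\ell\ge m_\ell/M$, which is a consequence of (4).

Define $s_\ell$ for every leaf from its pre-drawn rewards. Then $\mathbb Es_\ell^2=2\sigma_\ell^2$, so $\mathbb ES\le2V$ and $\mathbb EM\le2V+1/T$.

**Step 2: Leaves with $s_\ell\ge\sigma_\ell$.** For these leaves $\sigma_\ell^2\le m_\ell$, and hence
$$\sigma_\ell^6s_\ell^{-4}e^{-\lambda s_\ell^2/\sigma_\ell^2}\le m_\ell/\kappa.$$
By (6), they contribute at most $M$ to $Q$.

**Step 3: Leaves with $s_\ell<\sigma_\ell$.** Put $\nu=n_0-1$, so that $s_\ell^2/\sigma_\ell^2\sim2\chi^2_\nu/\nu$. We use the standard facts
$$\mathbb P(\chi_\nu^2<\nu/2)\le e^{-\nu/16},\qquad\mathbb E\Big(\frac{\nu}{2\chi^2_\nu}\Big)^4=\frac{(\nu/2)^4}{(\nu-2)(\nu-4)(\nu-6)(\nu-8)}\le1 .$$
By Cauchy–Schwarz,
$$\mathbb E\big[(\sigma_\ell/s_\ell)^4\mathbf 1\{s_\ell<\sigma_\ell\}\big]\le e^{-\nu/32}\le T^{-5}.$$
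By (6), these leaves contribute at most $2V$ to $\mathbb EQ$.

**Step 4: Conclusion.** We have $\mathbb EQ\le4V+1/T$, so Lemma 9 gives
$$\mathcal R_T\le(34+6\sqrt\lambda)\sqrt{TV}+(n_0+1)B+8.$$
For $T\ge16$ we have $\Lambda\ge1$ and $\lambda=O(\Lambda)$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 4

Assume $V>0$. Let arm $1$ have the smallest variance, and put $V'=V-\sigma_1^2\ge V/2$ and $\Delta=\frac12\sqrt{V'/T}$. Give arm $1$ mean $1-\Delta$ and all other arms mean $1-2\Delta$.

Some arm $i\ne1$ with $\sigma_i>0$ is pulled at most $T\sigma_i^2/V'$ times in expectation. Form a second instance by raising its mean to $1$. The divergence between the two laws of the history is at most $2T\Delta^2/V'=1/2$.

Apply the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ to the event that arm $1$ is pulled at most $T/2$ times. The two regrets sum to at least $T\Delta e^{-1/2}/4$, so one of them is at least $\sqrt{TV}/38$. ∎

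### D.2 Proof of Lemma 6

Write $\alpha$ for the probability of passing under the good prior, and $c$ for $\varepsilon^2$ times the expected length under the bad prior. We use induction on the test.

**Leaf.** Stop when the learner quits or the likelihood ratio reaches $2$. Before this time there are no announcements, so the stopping rule is the same under both hypotheses. Let $E$ be the event that the ratio has not reached $2$.

Ville's inequality gives $\mathbb P_{\rm bad}(E)\ge1/2$, while $\mathbb P_{\rm good}(E)=1-\alpha\le\gamma$. By Wald's identity and data processing,
$$\frac c{2u}\ge\operatorname{kl}\big(\mathbb P_{\rm bad}(E),\mathbb P_{\rm good}(E)\big)\ge\frac12\log\frac1\gamma-\log2.$$
Thus $c\ge u(\log(1/\gamma)-\log4)$. Since $c\ge0$, the inequality survives multiplying its right side by $e^{-\gamma}$.

**Choice.** From a learner for $\mathrm{Choice}_b(\mathsf A)$ we build one for $\mathsf A$. Place the real test at a uniformly random position, and simulate independent bad copies at the other positions. The new learner passes with probability $\alpha$. Under the bad prior the position is independent of the simulated session, so the new learner has cost $c/b$. Apply the induction hypothesis.

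**Chain.** The first stage defines a learner for $\mathsf A_1$, with parameters $(\alpha_1,c_1)$. Define a learner for $\mathsf A_2$ by privately sampling a first-stage history under the good prior, conditioned on passing, and then continuing. Call its parameters $(\alpha_2,c_2)$. Independence of the two parts gives
$$\alpha=\alpha_1\alpha_2,\qquad c\ge(1-p)c_1+p\alpha_1c_2 .$$

Both $\alpha_i$ are less than $1$. Otherwise the induction hypothesis with $\gamma\to0$ would make $c_i$ infinite. So $\gamma_1=\log(1/\alpha_1)$ and $\gamma_2=\gamma-\gamma_1$ are positive, and $\alpha_i\ge e^{-\gamma_i}$. The induction hypothesis and $c_1\ge0$ give
$$c_1\ge e^{-\gamma}W_1\Big(H_1+\log\frac1{\gamma_1}\Big),\qquad\alpha_1c_2\ge e^{-\gamma}W_2\Big(H_2+\log\frac1{\gamma_2}\Big).$$
Gibbs' inequality gives
$$\eta\log\frac1{\gamma_1}+(1-\eta)\log\frac1{\gamma_2}\ge\operatorname{ent}(\eta)+\log\frac1\gamma .$$
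Combining these with (3) proves the claim. ∎

### D.3 Proof of Theorem 5

Let $v^+$ and $v^-$ be the expected total variance of a test under its good and bad priors. Say that the test has *size* $v$ if $v^-\le v$ and $v^+\le2v$. Write $u\mathsf A$ for the test built like $\mathsf A$ with all variances multiplied by $u$. This multiplies $v^\pm$ and $W$ by $u$ and preserves $H$. None of these quantities depends on $\varepsilon$.

**Step 1: One stage.** Fix integers $r,k\ge2$ and one of two parameter sets:
$$\text{flat: }(b,u,D)=(1,r,r^k),\qquad\text{branching: }(b,u,D)=(r,1,rk^2).$$
Given a test $\mathsf A$ with size $v$ and parameters $(W,H)$, define
$$\mathsf C_1=\mathsf A,\qquad\mathsf C_{j+1}=\mathrm{Chain}_{1/r}\big(\mathsf A,\mathrm{Choice}_b(u\mathsf C_j)\big),\qquad\mathsf A'=\mathrm{Choice}_D(\mathsf C_k).$$
Subscripts below refer to $\mathsf C_j$.

Since $bu=r$, (3) gives $W_{j+1}=(1-1/r)W+W_j$, so $W_k\ge k(1-1/r)W$. By the grouping rule for entropy, $H_k-H$ is the entropy of the distribution on $k$ points proportional to $(1-1/r,\dots,1-1/r,1)$. Its largest atom is at most $2/(k+1)\le k^{-1/2}$. Hence $H_k\ge H+\frac12\log k$.

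The expected variances satisfy
$$v_{j+1}^-\le(1+1/r)v+v_j^-,\qquad v_{j+1}^+\le2v+u\big(v_j^++(b-1)v_j^-\big).$$
Thus $v_j^-\le j(1+1/r)v$. In the flat case, $v_k^+\le2v(1+r+\dots+r^{k-1})\le2Dv$. In the branching case, $v_k^+\le2kv+rk^2v/2\le2Dv$.

Put $v'=Dk(1+1/r)v$. The test $\mathsf A'$ has expected variance at most $v'$ under its bad prior, and at most $2Dv+v'\le2v'$ under its good prior. So it has size $v'$, with
$$W'\ge Dk(1-1/r)W,\qquad H'\ge H+\tfrac12\log k.$$
A flat stage adds one learner move, and a branching stage adds at most $k$.

**Step 2: Nesting.** Start from $\mathrm{Leaf}(1)$ and apply $d\le r$ stages. Put $H_0=\frac d4\log k$. Since $\big(\frac{r-1}{r+1}\big)^r\ge\frac19$, the resulting test has size, weight and entropy
$$v=\big(Dk(1+1/r)\big)^d,\qquad W\ge v/9,\qquad H\ge2H_0-\log4 .\tag{7}$$
In the flat case $v\le r^{2kd}$. In the branching case with $k\le r$, we have $v\le r^{5d}$.

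**Step 3: Parameters.** Let $r=\lceil\log T\rceil$ and $n_*=\lfloor\log T/(20\log r)\rfloor$. For large $T$, choose as follows, where $c>0$ is a small universal constant.

| Range of $h$ | Stage | $d$ | $k$ | $H_0$ is at least |
|---|---|---|---|---|
| $h\le(\log T)^{1-\delta}$ | flat | $h$ | $\lfloor n_*/h\rfloor$ | $c\delta h\log\log T$ |
| $h\ge(\log T)^{1+\delta}$ | branching | $n_*$ | $\lfloor(\log T)^\delta\rfloor$ | $c\delta\log T$ |
| otherwise | flat | $\min\{h,n_*\}$ | $2$ | $c\Lambda/\log\log T$ |

In every case the learner moves at most $h$ times, $v\le T^{1/4}$, and $H_0\le\log v\le\log T$. Take $T_\delta$ large enough that also $H_0\ge2080$. Then $H\ge H_0$. Set
$$\varepsilon^2=\frac{vH_0}{20T}\le1 .$$

**Step 4: The test is usually not passed.** Run any policy until round $T$ or until the test is passed. This is a session of length at most $T$. Suppose it passed with probability at least $1/2$ under the good prior. Lemma 6 with $\gamma=\log2$, together with (7), would give
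$$\varepsilon^2T\ge WH/2\ge vH_0/18,$$
contradicting the choice of $\varepsilon$. Under the good prior, the session therefore has expected length at least $T/2$.

**Step 5: Few rounds are spent at good leaves.** During the session, a leaf of mean $1$ is visited only if it is a good leaf that has not been passed. For such a leaf, put $\theta=\varepsilon^2/\sigma_\ell^2\le1$. Its log-likelihood ratio after $n$ samples is $L_n\sim N(n\theta/2,n\theta)$. The number $\tau_\ell$ of samples needed to pass satisfies
$$\mathbb P(\tau_\ell>n)\le\mathbb P(L_n<\log2)\le\sqrt2\,\mathbb Ee^{-L_n/2}=\sqrt2\,e^{-n\theta/8}.$$
Hence $\mathbb E\tau_\ell\le\sqrt2(1+8/\theta)\le13\sigma_\ell^2/\varepsilon^2$. Summing over leaves and averaging over the good prior, the expected number of these rounds is at most
$$26v/\varepsilon^2=520\,T/H_0\le T/4 .$$

**Step 6: Selecting an instance.** Under the good prior $\mu^\star=1$, so every round has regret $0$ or $\varepsilon$. By Steps 4 and 5, the regret averaged over this prior is at least $\varepsilon T/4$.

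By Markov's inequality, instances with $V>16v$ have probability at most $1/8$. They contribute at most $\varepsilon T/8$ to this average. Hence some instance with $V\le16v$ has
$$\mathcal R_T\ge\frac{\varepsilon T}8=\frac18\sqrt{\frac{TvH_0}{20}}\ge\frac{\sqrt{TVH_0}}{144}.$$

Every non-blank leaf has variance at least $1$. Therefore $V\ge1$, and for large $T$,
$$B\le\varepsilon V\le16\,T^{-1/8}\sqrt{\log T}\le1.$$
The opponent's strategy uses only the instance and the history, so it is admissible. Substituting the bounds on $H_0$ from Step 3 completes the proof. ∎
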